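# Convergent Naive Policy Iteration with Ruler Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Pollatschek and Avi-Itzhak for zero-sum stochastic games is Newton's method applied to Shapley's equation. It can cycle, and the line search proposed as a remedy in 1991 was recently shown to fail. This paper settles whether the algorithm can be repaired through the step-size alone. Small steps are not enough: in a game with six states, every sufficiently small and slowly varying step-size sequence fails from an open set of initial conditions. However, if a standard vanishing step-size is multiplied by the ruler sequence $1,2,1,3,1,2,1,4,\dots$, the algorithm converges in every finite discounted game, from every initial condition and with arbitrary tie-breaking. The residual decays with the exponent of the Newton–Raphson flow, and a simple acceptance test makes convergence superlinear. These results follow from a global convergence theorem for damped Newton iterations on nonsmooth semialgebraic equations.

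## 1 Introduction

The simplest extension of policy iteration to a zero-sum stochastic game improves the policies of both players at once, and then evaluates the resulting pair. It is among the fastest methods in experiments [3], but it need not converge. This paper shows that a step-size sequence fixed in advance, the same for all games, is enough to make it converge.

Let $T$ denote the Shapley operator of the game [24], and $v^\pi$ the value function of a pair of stationary policies $\pi$. The recursion of interest is
$$
v_{n+1}=v_n+\alpha_{n+1}\,[\,v^{\pi_n}-v_n\,],\qquad \pi_n\text{ greedy for }v_n. \tag{1}
$$
The choice $\alpha_n\equiv1$ is the algorithm of Pollatschek and Avi-Itzhak [21], also called *naive policy iteration*. Van der Wal showed that it can cycle [27]. Filar and Tolwinski proposed an Armijo rule for $\alpha_n$ and published a convergence proof [11]. A gap was noticed in [20], and Badger, Huang and Petrik have now given a counterexample [3]. They leave unresolved whether the Newton iteration itself can be repaired, and supplement it with value iteration instead.

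With $f(v)=v-Tv$, recursion (1) is an instance of the damped Newton–Raphson algorithm
$$
\theta_{n+1}=\theta_n-\alpha_{n+1}A_n^{-1}f(\theta_n),\qquad A_n\in\mathcal A(\theta_n), \tag{2}
$$
where $\mathcal A(\theta)$ is a set of generalized Jacobians of $f:\mathbb R^d\to\mathbb R^d$.

Our starting point is the approach of Chen, Devraj, Lu, Bušić and Meyn to Q-learning [8]. They design a recursion to imitate the *Newton–Raphson flow*
$$
\tfrac{d}{dt}w_t=-A_t^{-1}f(w_t),\qquad A_t\in\mathcal A(w_t). \tag{3}
$$
Their key observation is that the chain rule holds almost everywhere along a path, whichever greedy policy defines the Jacobian. Hence $f(w_t)=e^{-t}f(w_0)$ in spite of the kinks. This reasoning does not use the policy improvement property, which is what is lost in a game.

The difficulty lies in the passage from (3) to (2). Where several kinks meet, the Euler approximation can circulate forever in a region whose diameter is proportional to the step-size. Reducing the step-size only shrinks the picture. The remedy proposed here is to use steps of many different lengths.

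**Contributions.**

**(i)** Let $\{s_n\}=1,2,1,3,1,2,1,4,\dots$ be the ruler sequence. With $\alpha_n=s_n/n$, for example, (1) converges in every finite discounted zero-sum game (Thm. 3.1). Accepting full steps when they halve the best residual gives a globally and superlinearly convergent replacement for the algorithm of [11].

**(ii)** The factor $s_n$ cannot be dropped. A single game defeats every small constant step-size, and every $\alpha_n=(n+n_0)^{-\rho}$ with $n_0$ large (Prop. 3.2).

**(iii)** The general result is Thm. 2.1, which establishes convergence of (2) for semialgebraic $f$ under Clarke's nonsingularity condition, together with the exact exponent. The algorithm uses no merit function and no randomization, and $A_n$ may be chosen adversarially.

**Literature review.** Known convergent versions of policy iteration for games change the update. They solve a decision problem at each iteration [13], maintain additional value functions [5], use multistep lookahead [28], or insert steps of value iteration [3]. To our knowledge, no step-size rule was known to make (1) converge in all games.

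The smooth flow (3) was studied by Smale [25], and the chain rule used in [8] originates in [10]. Local convergence of nonsmooth Newton methods is classical [22]. Global convergence is usually obtained from a nonlinear subproblem or path search [19, 23], or from a reformulation with a smooth merit function [9]. Rules that stop at, or just beyond, the first kink [14, 12] are designed for piecewise affine maps, and require additional care where kinks meet.

Three other ideas are related to the present work. Schedules with the ruler pattern are used in [1, 2] to accelerate gradient descent on smooth convex problems, where constant steps already converge. Trapping at the scale of the step-size has recently been found for the stochastic subgradient method [16, 17]. Finally, our induction is modeled on the quantitative stratification of Cheeger and Naber [7], and Prop. A.2 is a uniform version of the semismoothness theorem of [6].

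## 2 Newton–Raphson with Ruler Step-Sizes

**Preliminaries.** The norm $\|\cdot\|$ is Euclidean, or the induced matrix norm. For $B\subset\mathbb R^d$ write $\mathcal A(B)=\bigcup_{\theta\in B}\mathcal A(\theta)$, and let $\operatorname{co}$ denote the convex hull.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use two standard facts [26, Section 4].

* **(S1)** A semialgebraic set-valued map has a semialgebraic selection on its domain.
* **(S2)** Let $g(p,t)$ be a semialgebraic map, with $t\in\mathbb R$. There is an integer $K_0$ such that, for every $p$, the domain of $g(p,\cdot)$ is a union of at most $K_0$ points and open intervals, and on each interval all coordinates of $g(p,\cdot)$ are $C^1$ and monotone.

**Algorithm.** The algorithm is (2) with
$$
\alpha_n=a_ns_n,\qquad s_n:=1+\max\{j:2^j\text{ divides }n\}, \tag{4}
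$$
where $\{a_n\}$ is positive and non-increasing, and
$$
a_{n+1}/a_n\to1,\qquad a_n\log n\to0,\qquad \textstyle\sum_n a_n=\infty .
$$
In particular $\alpha_n\to0$. An example is $a_n=(n+n_0)^{-\rho}$ with $n_0\ge0$ and $0<\rho\le1$. Denote $t_n=\sum_{i\le n}\alpha_i$.

**Convergence Analysis.** We work under the following assumptions.

* **(A1)** The map $f$ is continuous and semialgebraic. The map $\mathcal A$ is locally bounded, with non-empty values and closed semialgebraic graph. For each semialgebraic curve $t\mapsto(w_t,A_t)$ in this graph, and all but finitely many $t$,
$$
\tfrac{d}{dt}f(w_t)=A_t\,\tfrac{d}{dt}w_t. \tag{5}
$$
* **(A2)** For each $\theta$, every matrix in $\operatorname{co}\mathcal A(\theta)$ is nonsingular.
* **(A3)** The set $\mathcal A(\mathbb R^d)$ is contained in a compact convex set of nonsingular matrices.

The Clarke Jacobian of a locally Lipschitz semialgebraic map satisfies (A1) [18]. For this choice, (A2) is the hypothesis of Clarke's inverse function theorem. Assumption (A3) is a global version of (A2).

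**Theorem 2.1.** *Let $\{\theta_n\}$ be obtained from (2) and (4), with arbitrary $\theta_0$ and arbitrary choices $A_n\in\mathcal A(\theta_n)$. Suppose that (A1) holds. Suppose also that either (A3) holds, or (A2) holds and $\{\theta_n\}$ is bounded. Then:*

*(i) $\theta_n$ converges to a root $\theta^*$ of $f$. Under (A3) the root is unique.*

*(ii) Unless a root is reached in finitely many steps,*
$$
\lim_{n\to\infty}\frac1{t_n}\log\|f(\theta_n)\|=-1 .
$$

**Convergence Rate.** The step-size need not vanish. Denote the full Newton step by $\theta_n^+=\theta_n-A_n^{-1}f(\theta_n)$, and consider the rule
$$
\alpha_{n+1}=\begin{cases}1&\text{if }\|f(\theta_n^+)\|\le\frac12\min_{i\le n}\|f(\theta_i)\|,\\ a_{n+1}s_{n+1}&\text{otherwise.}\end{cases} \tag{6}
$$

**Theorem 2.2.** *Suppose that (A1) and (A3) hold.*

*(i) For each $\varepsilon\in(0,1)$ there are $N$ and $\bar a>0$ such that, if $0<a\le\bar a$ and $\alpha_n=as_n$ for $n\le N$, then from every initial condition*
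$$
\|f(\theta_N)\|\le[1-(1-\varepsilon)t_N]\,\|f(\theta_0)\| .
$$
*Repeating these $N$ step-sizes periodically thus gives geometric convergence.*

*(ii) With the rule (6), $\alpha_n=1$ for all large $n$, and $\theta_n\to\theta^*$ superlinearly.*

**Overview of Proof of Thm. 2.1.** If all nearby Jacobians nearly agree, then each step changes $f$ almost as the flow would. The proof is an induction on the dimension of a subspace $H$ on which they nearly agree.

To enlarge $H$ we apply the chain rule (5) along curves leading away from a given point. It shows that, outside of a bounded number of distance scales, the Jacobians also agree in the radial direction. By induction, the algorithm can depart from the flow only in isolated cylinders parallel to $H$.

The ruler sequence limits the time spent in such a cylinder. Let $b$ be the direction of $-f$. Consider an excursion consisting of one long step of size $s$, and other steps of total size $t$ that follow the flow. After rescaling, the change in $f$ is approximately
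$$
tb+s\bar AA^{-1}b=(tA+s\bar A)A^{-1}b,
$$
where $A$ is the Jacobian used in the long step and $\bar A$ is the average Jacobian along it. Convex combinations of Jacobians are nonsingular, so the two terms cannot cancel. Such an excursion therefore cannot return to the cylinder if $s$ is large. Long steps occur at regular intervals, yet contribute little to the total step-size. Complete proofs are in the appendix.

## 3 Stochastic Games and Other Examples

Consider a zero-sum game with $d$ states and finitely many actions. In state $x$, actions $(k,l)$ yield the reward $r(x,k,l)$ to the maximizer. The transition weights $P(x'\mid x,k,l)\ge0$ have sum at most $\gamma<1$, so the discount factor is included in $P$. Define the matrices
$$
G_x(v)_{kl}=r(x,k,l)+\sum_{x'}P(x'\mid x,k,l)\,v(x').
$$
Then $Tv(x)$ is the value of the matrix game $G_x(v)$, and the value $v^*$ of the stochastic game is the fixed point of $T$ [24].

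A pair $\pi$ of randomized stationary policies is *greedy* for $v$ if it is a saddle point of $G_x(v)$ for each $x$. Let $r_\pi$ and $P_\pi$ be its reward vector and transition matrix, so that $v^\pi=(I-P_\pi)^{-1}r_\pi$. For greedy $\pi$ we have $v-Tv=(I-P_\pi)(v-v^\pi)$. Hence (1) coincides with (2) for
$$
f(v)=v-Tv,\qquad \mathcal A(v)=\{I-P_\pi:\pi\text{ greedy for }v\}. \tag{7}
$$

**Theorem 3.1.** *The pair (7) satisfies (A1) and (A3). Consequently, for every game, initial condition and tie-breaking rule, (1) converges to $v^*$ under the step-size rule (4), and converges superlinearly under (6). The constants in Thm. 2.2 (i) depend only on $\varepsilon$, $\gamma$ and the numbers of states and actions.*

**Proposition 3.2.** *There is a game with six states and $\gamma=0.91$ with the following property. Suppose that $0<\alpha_n\le10^{-4}$ and $|\alpha_n/\alpha_{n+1}-1|\le10^{-4}$ for all $n$. Then, for a non-empty open set of initial conditions and any tie-breaking rule, (1) satisfies*
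$$
\|v_n\|_\infty\le2\alpha_{n+1}\quad\text{and}\quad\|v_n-Tv_n\|_\infty>\tfrac12,\qquad n\ge0 .
$$

Thus, with $\alpha_n=1/(n+10^4)$ the algorithm can converge to a vector that is not the value. With $\alpha_n=s_n/(n+10^4)$ it always converges to the value.

A second example is the linear complementarity problem $f(\theta):=\min(\theta,C\theta+q)=0$, in which all principal minors of $C$ are positive. Let $\mathcal A(\theta)$ consist of the matrices whose $i$th row is the gradient of a term attaining the $i$th minimum. Then (2) is the damped Newton-min algorithm, whose undamped form can cycle [4]. Assumptions (A1) and (A3) are verified in Section A.1, so Thms. 2.1 and 2.2 apply.

## 4 Conclusions

Naive policy iteration can be made globally convergent without changing its search direction. Uniformly small steps do not achieve this, while the ruler sequence does so for every game.

The constants produced by the induction are far too large to give a useful bound on the number of iterations, and no improvement is claimed over the complexity bounds of algorithms that also use value iteration [3]. It remains open whether some step-size rule for (1) admits a polynomial bound, and how many distinct step lengths are needed in a game with $d$ states. A related question is whether the growth of the long steps can be optimized, as it can for universal restart schedules [15].

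## A Appendices

### A.1 Verification of the assumptions

*Proof of Thm. 3.1.* The set of pairs $(v,\pi)$ with $\pi$ greedy for $v$ is closed and semialgebraic, and $\pi$ ranges over a compact set. Together with continuity of $T$, this gives all of (A1) except (5).

Let $(w_t,A_t)$ be a semialgebraic curve in the graph of $\mathcal A$. By (S1) we can write $A_t=I-P_{\pi_t}$, with $\pi_t$ semialgebraic and greedy for $w_t$. Fix a state $x$, and let $(\phi_t,\psi_t)$ be the mixed actions of $\pi_t$ there, so that
$$
Tw_t(x)=\phi_t^\intercal G_x(w_t)\psi_t .
$$
All three factors are differentiable outside of a finite set of times. By the saddle point property, the function $\tau\mapsto\phi_\tau^\intercal G_x(w_t)\psi_t$ has a maximum at $\tau=t$, and $\tau\mapsto\phi_t^\intercal G_x(w_t)\psi_\tau$ has a minimum there. The corresponding terms of the product rule vanish. Hence $\frac d{dt}Tw_t=P_{\pi_t}\frac d{dt}w_t$, which is (5).

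For (A3), take the set of matrices $I-P$, where $P\ge0$ has row sums at most $\gamma$.

The constants in Thm. 2.2 (i) depend on the problem only through $d$, the bound $L$ in (9), and the integer $K_0$ in Section A.3.2. The bound $L$ depends only on $d$ and $\gamma$. Including $(r,P)$ among the parameters in (S1) and (S2) makes $K_0$ depend only on the numbers of states and actions. ∎

In the complementarity problem, a semialgebraic curve $A_t$ is piecewise constant. On each piece, $f(w_t)$ equals $A_tw_t$ plus a constant, which gives (5). For (A3), take the matrices $I-D+DC$ with $D$ diagonal and $0\le D_{ii}\le1$. The determinant is affine in each $D_{ii}$. At the vertices it equals $1$ or a principal minor of $C$, so it is positive throughout.

### A.2 Proof of Prop. 3.2

**The game.** Let
$$
\kappa=10^{-3},\qquad \delta=\tfrac34(1-\kappa),\qquad g=2(1-\delta)=\tfrac12+\tfrac32\kappa,\qquad \lambda=\frac{4\kappa}{1+\kappa}.
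$$
The states are $(i,+)$ and $(i,-)$ for $i\in\mathbb Z_3$. At $(i,+)$ the reward is $g$. The maximizer chooses $k\in\mathbb Z_3$ and $\beta\in\{0,1\}$, and the minimizer chooses $l\in\mathbb Z_3$. The transition puts weight $\beta\lambda$ on the current state, plus the following:

| Actions | Weight | Destination |
|---|---|---|
| $l=k=i$ | $\delta$ | $(k,+)$ |
| $l=k\ne i$ | $\delta$ | $(k,-)$ |
| $l=k+1$ | $0.9$ | $(k,-)$ |
| $l=k-1$ | $0.9$ | $(l,+)$ |

At $(i,-)$ the players exchange roles, the reward is $-g$, and the signs of the destinations are reversed. The total weight is always less than $0.91$.

Write $\hat v(i,\pm)=\pm v(i,\pm)$. For $k\in\mathbb Z_3$ define $p^k\in\mathbb R^6$ by
$$
p^k(k,\pm)=-1,\qquad p^k(k+1,\pm)=0,\qquad p^k(k+2,\pm)=1 .
$$

**Greedy policies.** Suppose that $\|\hat v/\alpha-p^k\|_\infty\le50\kappa=0.05$ for some $\alpha>0$. The payoff at $(i,+)$ is $g+\beta\lambda v(i,+)$ plus an entry of a $3\times3$ matrix. The $(k,k)$ entry has absolute value less than $0.79\alpha$. The other entries of row $k$ exceed $0.85\alpha$, and the other entries of column $k$ are below $-0.85\alpha$. Hence both players must choose $k$. By symmetry the same holds at $(i,-)$. In every state, $\beta=1$ if $\hat v>0$ there, and $\beta=0$ if $\hat v<0$.

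For a greedy pair $\pi$ it follows that $\hat v^\pi(k,\pm)=g/(1-\delta)=2$. In each of the other states,
$$
\hat v^\pi=\frac{g-2\delta}{1-\bar\beta\lambda},
$$
where $\bar\beta$ is the probability of $\beta=1$ in that state. This equals $-1+3\kappa$ for $\bar\beta=0$, and $-1-\kappa$ for $\bar\beta=1$. Thus
$$
\hat v^\pi=p^{k+1}-p^k+\xi,\qquad \xi(k,\pm)=0,\quad \xi(k+2,\pm)=-\kappa .
$$
At $(k+1,\pm)$ we have $\xi\in[-\kappa,3\kappa]$, with $\xi=-\kappa$ if $\hat v>0$ there and $\xi=3\kappa$ if $\hat v<0$.

**The trap.** Let $e_n=\hat v_n/\alpha_{n+1}-p^n$, and take any initial condition with $\|e_0\|_\infty<10\kappa$. As long as $\|e_n\|_\infty\le50\kappa$, recursion (1) gives
$$
\frac{\hat v_{n+1}}{\alpha_{n+1}}=p^{n+1}+e_n+\xi_n-\alpha_{n+1}(p^n+e_n).
$$
The assumptions on the step-size then imply $\|e_{n+1}-e_n-\xi_n\|_\infty\le\kappa/3$. In particular, one step changes $e_n$ by at most $4\kappa$.

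Fix a coordinate $(i,\pm)$ and a time $n\equiv i-1 \pmod 3$. At this time $e_n$ and $\hat v_n$ have the same sign in this coordinate. The sum $\xi_n+\xi_{n+1}+\xi_{n+2}$ is $-2\kappa$ if the sign is positive, $2\kappa$ if it is negative, and lies in $[-2\kappa,2\kappa]$ otherwise. The accumulated error over three steps is at most $\kappa$. Hence the bound $|e_n(i,\pm)|\le20\kappa$ passes from time $n$ to time $n+3$.

This bound holds at the first such time, and at intermediate times the coordinate is at most $28\kappa$ in absolute value. By induction, $\|e_n\|_\infty\le28\kappa$ for all $n$. Therefore $\|v_n\|_\infty\le2\alpha_{n+1}$, and
$$
\|v_n-Tv_n\|_\infty\ge\|T0\|_\infty-2\|v_n\|_\infty\ge g-4\cdot10^{-4}>\tfrac12 .\qquad∎
$$

### A.3 Proof of Thm. 2.1

#### A.3.1 Generalities

We state two propositions and deduce the theorem from the second. Their proofs follow in Sections A.3.2 and A.3.3.

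Applying (S1) and integrating (5) along a segment gives the mean value formula
$$
f(y)-f(x)=\bar A(y-x)\quad\text{for some }\bar A\in\operatorname{co}\mathcal A([x,y]). \tag{8}
$$
Fix $L\ge1$. A closed ball $B$ is *regular* if
$$
\|A\|\le L\quad\text{and}\quad\|A^{-1}\|\le L\qquad\text{for all }A\in\operatorname{co}\mathcal A(B). \tag{9}
$$
For a subspace $H$ and $\eta\ge0$, the ball is *$(H,\eta)$-flat* if $\|(A-A')e\|\le\eta\|e\|$ for all $e\in H$ and $A,A'\in\mathcal A(B)$. The same bound then holds on $\operatorname{co}\mathcal A(B)$. We always denote by $\Pi$ the orthogonal projection onto $H^\perp$.

**Lemma A.1.** *The ruler sequence has the following properties.*

*(i) $N\le\sum_{n\le N}s_n\le2N$.*

*(ii) For $M=2^\ell$ we have $s_{iM}=\ell+s_i$, and $s_{iM+n}=s_n$ when $0<n<M$.*

*(iii) On a finite interval of positive integers, $s_i$ has a unique maximizer $i^*$. The sum of the remaining terms is at most twice their number.*

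*(iv) Any $2^j$ consecutive positive integers include an $i$ with $s_i>j$.*

*Proof.* The sum in (i) equals $\sum_{j\ge0}\lfloor N/2^j\rfloor$. Parts (ii) and (iv) follow from the definition. Between two indices with the same value of $s$ lies one with a larger value, which gives uniqueness in (iii). For $i\ne i^*$ in the interval we then have $s_i=s_{|i-i^*|}$. Apply (i) on each side of $i^*$. ∎

**Proposition A.2.** *Under (A1), for each $\varepsilon>0$ there is an integer $K$ with the following property. Let $B$ be any regular $(H,\eta)$-flat ball, let $D$ be its diameter, and let $x\in B$. Call a number $\rho>\eta D$ exceptional if there are $y\in B$ and $A\in\mathcal A(y)$ with*
$$
\|\Pi(y-x)\|=\rho,\qquad\|f(y)-f(x)-A(y-x)\|>\varepsilon\rho . \tag{10}
$$
*Then the exceptional numbers are covered by $K$ intervals of the form $[r,2r]$.*

A *rescaling* of $f$ is a map $h(u)=[f(\theta+\sigma u)-f(\theta)]/\sigma$, where $\sigma>0$. Its Jacobians are $\mathcal A_h(u)=\mathcal A(\theta+\sigma u)$, and regularity and flatness are defined using $\mathcal A_h$. Formula (8) and Prop. A.2 are invariant under rescaling, so they hold for every $h$, with the same $K$.

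For $0<\eta\le1$, an *$\eta$-block of order $m$* consists of a rescaling $h$, a unit vector $b$, and a sequence
$$
u_n=u_{n-1}+s_nA_{n-1}^{-1}b_n,\qquad A_{n-1}\in\mathcal A_h(u_{n-1}),\quad\|b_n-b\|\le\eta,\quad 1\le n<2^m,
$$
such that the ball $B$ with center $u_0$ and radius $8L2^m$ is regular. The block has *rank $k$* if $B$ is $(H,\eta)$-flat for some $H$ of dimension $k$. Every block has rank $0$. Its *defect* is $\sum_n\Delta_n$, where
$$
\Delta_n=\|h(u_n)-h(u_{n-1})-s_nb\| .
$$
By induction on $n$ and Lemma A.1 (i), the path has length at most $4L2^m$, stays in $B$, and satisfies
$$
\|u_n-u_{n-1}\|\le2Ls_n,\qquad\Delta_n\le3L^2s_n . \tag{11}
$$

**Proposition A.3.** *Suppose that (A1) holds, and let $0\le k\le d$ and $\varepsilon\in(0,1)$. For each sufficiently large $m$ there is $\eta>0$ such that every $\eta$-block of order $m$ and rank $k$ has defect at most $\varepsilon2^m$.*

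*Proof of Thm. 2.1.* We may assume that $f(\theta_n)\ne0$ for all $n$. Under (A3), choose $L$ so that all balls are regular.

In the other case, each $\operatorname{co}\mathcal A(\theta)$ has a compact convex neighborhood consisting of nonsingular matrices. Upper semicontinuity of $\mathcal A$ and compactness provide $L$ and a radius such that the balls of this radius centered at the iterates are regular. The steps and balls used below have size tending to zero, so (9) applies to them for large $n$.

In both cases, (8) gives for large $n$
$$
\|f(\theta_n)-f(\theta_{n-1})\|\le L^2\alpha_n\|f(\theta_{n-1})\|, \tag{12}
$$
and hence
$$
\mathcal E_n:=\frac{\|f(\theta_n)-(1-\alpha_n)f(\theta_{n-1})\|}{\|f(\theta_{n-1})\|}\le2L^2\alpha_n .
$$
We claim that $\sum_{i\le n}\mathcal E_i=o(t_n)$.

Fix $\varepsilon\in(0,1)$. Take $m$ and $\eta$ from Prop. A.3 with $k=0$, where $m$ is so large that $N=2^m$ satisfies $2L^2(m+2)\le\varepsilon N$. For $i\ge1$, rescale at $\theta_{iN}$ with $\sigma=a_{iN}\|f(\theta_{iN})\|$, and set
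$$
u_j=\frac{\theta_{iN+j}-\theta_{iN}}\sigma,\qquad b=-\frac{f(\theta_{iN})}{\|f(\theta_{iN})\|},\qquad b_j=-\frac{a_{iN+j}}\sigma f(\theta_{iN+j-1}). \tag{13}
$$
By (12) and $a_{n+1}/a_n\to1$, we have $\max_{0<j<N}\|b_j-b\|\to0$ as $i\to\infty$. By Lemma A.1 (ii), (13) is an $\eta$-block for large $i$. Moreover,
$$
\mathcal E_{iN+j}\le\frac{\sigma}{\|f(\theta_{iN+j-1})\|}\bigl(\Delta_j+s_j\|b_j-b\|\bigr),
$$
and the first factor is $(1+o(1))a_{iN}$. Hence $\sum_{0<j<N}\mathcal E_{iN+j}\le2\varepsilon Na_{iN}$ for large $i$.

The remaining steps have $\alpha_{iN}=a_{iN}(m+s_i)$. Summation by parts, Lemma A.1 (i) and monotonicity of $\{a_n\}$ give
$$
\sum_{i\le n/N}\alpha_{iN}\le(m+2)\sum_{i\le n/N}a_{iN},\qquad N\sum_{i\le n/N}a_{iN}\le t_n .
$$
Therefore $\sum_{i\le n}\mathcal E_i\le3\varepsilon t_n+O(1)$, which proves the claim.

Part (ii) follows on summing
$$
\log\|f(\theta_n)\|-\log\|f(\theta_{n-1})\|=-\alpha_n+O(\mathcal E_n+\alpha_n^2).
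$$
For large $n$ we then have $\|\theta_n-\theta_{n-1}\|\le L\alpha_ne^{-t_n/2}$, which is summable. Thus $\theta_n$ converges, and the limit is a root. Uniqueness under (A3) follows from (8). ∎

#### A.3.2 Proof of Prop. A.2

Fix $A^0\in\mathcal A(x)$. Regard $x,\Pi,\eta,\varepsilon,A^0$, and the center and radius of $B$, as parameters. By (S1), witnesses $(y_\rho,A_\rho)$ for (10) can be chosen to be semialgebraic jointly in $\rho$ and these parameters. Write
$$
y_\rho-x=\rho w_\rho+e_\rho,\qquad g_\rho=\frac{f(y_\rho)-f(x)-A^0e_\rho}{\rho},
$$
where $w_\rho\in H^\perp$ is a unit vector and $e_\rho\in H$ has norm at most $D$. By (8), $g_\rho=\bar Aw_\rho+(\bar A-A^0)e_\rho/\rho$. Since $\rho>\eta D$, this gives $\|g_\rho\|\le L+1$.

By (S2), the exceptional set is a union of at most $K_0$ points and open intervals, on which the coordinates of $w,e,g$ are $C^1$ and monotone. The integer $K_0$ does not depend on the parameters.

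Consider one such interval $(r,r')$, and drop the subscript $\rho$. The chain rule (5) gives $(\rho g)'=A(\rho w)'+(A-A^0)e'$ almost everywhere, that is,
$$
g-Aw=\rho(Aw'-g')+(A-A^0)e' .
$$
The vector in (10) equals $\rho(g-Aw)-(A-A^0)e$. Dividing the inequality in (10) by $\rho^2$ and using $\eta/\rho\le1/D$, we obtain
$$
\frac\varepsilon\rho\le L\|w'\|+\|g'\|+\frac{\|e'\|}D+\frac{\eta D}{\rho^2}.
$$
A curve with monotone coordinates and norm at most $c$ has length at most $2dc$. Integration therefore gives
$$
\varepsilon\log(r'/r)\le4d(L+1)+1 .
$$
So each of the $K_0$ pieces is covered by a bounded number of intervals whose endpoints have ratio two. ∎

#### A.3.3 Proof of Prop. A.3

The proof is by downward induction on $k$. Consider an $\eta$-block of order $m$ whose ball $B$ is $(H,\eta)$-flat, with $\dim H=k$. The constants introduced below do not depend on the block, on $m$ or on $\eta$. We choose $m$ after these constants and $\eta$ last. In particular, we require $\eta D\le1$, where $D=16L2^m$ is the diameter of $B$.

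Fix $A^0\in\mathcal A_h(u_0)$. Let $Q$ be the orthogonal projection onto $(A^0H)^\perp$, and put $\beta=\varepsilon/(8L^2)$.

**Case 1: $\|Qb\|\le\beta$.** This includes the base case $k=d$, in which $Q=0$. Write $b=A^0e+Qb$, with $e\in H$ and $\|e\|\le L$. For $A\in\mathcal A_h(B)$,
$$
A^{-1}b=e+A^{-1}[(A^0-A)e+Qb].
$$
By (8), $\Delta_n=s_n\|\bar AA^{-1}b_n-b\|$ with $A=A_{n-1}$. Hence
$$
\Delta_n\le s_n\bigl(L^2\eta+\|(\bar A-A)A^{-1}b\|\bigr)\le s_n(2L^2\beta+4L^3\eta).
$$
By Lemma A.1 (i), the defect is at most $\varepsilon2^m$ for small $\eta$.

**Case 2: $\|Qb\|>\beta$.** For $A\in\operatorname{co}\mathcal A_h(B)$ and $v\in\mathbb R^d$,
$$
\|QAv\|\le L\|\Pi v\|+\eta\|v\|,\qquad\|\Pi v\|\le L\|QAv\|+L^3\eta\|v\| . \tag{14}
$$
The first bound holds because $QA^0$ vanishes on $H$. For the second, write $Av=QAv+A^0e$ with $e\in H$ and $\|e\|\le L^2\|v\|$. Then $v-e=A^{-1}QAv+A^{-1}(A^0-A)e$.

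Take $v=A^{-1}b$, and apply the first bound to $A$ and the second to another matrix $\tilde A$. This gives $\beta<L^2\|Q\tilde Av\|+2L^5\eta$. For small $\eta$ it follows that
$$
\|Q\tilde AA^{-1}b\|\ge c:=\frac\beta{2L^2},\qquad A,\tilde A\in\operatorname{co}\mathcal A_h(B). \tag{15}
$$

Put $\varepsilon_1=c/4$. The induction hypothesis, for rank $k+1$ and tolerance $\varepsilon_1$, provides an order $\ell$ and a constant $\eta_1\le1$. Take $\ell$ so large that $M=2^\ell$ satisfies
$$
3L^2(\ell+2)\le\varepsilon_1M . \tag{16}
$$
We require $m>\ell$ and $\eta\le\eta_1/2$.

Divide the block into $I=2^{m-\ell}$ *cells*. Cell $i$ starts at $z_i=u_{(i-1)M}$ and consists of the next $M-1$ steps. Its ball $B_i$, of radius $8LM$, lies in $B$. By Lemma A.1 (ii), each cell is an $\eta_1$-block of order $\ell$. Cells $i$ and $i+1$ are joined by one step of size $\ell+s_i$, called *link $i$*.

A cell is *good* if its defect is at most $\varepsilon_1M$, and *bad* otherwise. By (11), every cell has defect at most $6L^2M$. It remains to count the bad cells.

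*Step 1: Cells at non-exceptional distances are good.* Apply Prop. A.2 to $B$ with tolerance $\varepsilon_2=\eta_1/16$, and let $K$ be the resulting integer. Put $R_0=4(32L^2M+1)/\eta_1$. Fix $x\in B$, and suppose that $\rho=\|\Pi(z_i-x)\|\ge R_0$ and that $[\rho/2,2\rho]$ contains no exceptional number for $x$. We show that cell $i$ is good.

For $y\in B_i$ we have $\|\Pi(y-x)\|\in[\rho/2,2\rho]$, and $\rho/2>1\ge\eta D$. Thus $\|h(y)-h(x)-A(y-x)\|\le2\varepsilon_2\rho$ for every $A\in\mathcal A_h(y)$. Replacing $y$ by $z_i$ gives
$$
\|h(z_i)-h(x)-A(z_i-x)\|\le2\varepsilon_2\rho+16L^2M,\qquad A\in\mathcal A_h(B_i).
$$
Let $w=\Pi(z_i-x)/\rho$. Comparing this bound for $A,A'\in\mathcal A_h(B_i)$, and using flatness for the component of $z_i-x$ in $H$, we obtain
$$
\|(A-A')w\|\le4\varepsilon_2+\frac{32L^2M+\eta D}\rho\le\frac{\eta_1}2 .
$$
Hence $B_i$ is $(H\oplus\mathbb Rw,\eta_1)$-flat. The cell has rank $k+1$, so it is good.

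*Step 2: There is no return across a long step.* For $R>0$ define
$$
j(R)=\bigl\lceil 2(2LR+1+6L^2M)/c\bigr\rceil .
$$
Suppose that $p<q$, that all cells strictly between $p$ and $q$ are good, and that $\|\Pi(z_q-z_p)\|\le2R$. We show that $s_i\le j(R)$ for $p\le i<q$.

Let $i^*$ maximize $s_i$ over this range, and let $s^*=\ell+s_{i^*}$ be the size of link $i^*$. Let $t$ be the total size of the other steps from $z_p$ to $z_q$, so that $t\ge(q-p)M/2$. The contributions of these other steps to the defect are bounded as follows:

* Cell $p$ contributes at most $6L^2M$.
* The cells strictly between $p$ and $q$ contribute at most $\varepsilon_1M(q-p)$.
* The links other than $i^*$ contribute at most $3L^2(\ell+2)(q-p)\le\varepsilon_1M(q-p)$, by (11), Lemma A.1 (iii) and (16).

The total is at most $6L^2M+4\varepsilon_1t=6L^2M+ct$.

By (8), link $i^*$ changes $h$ by $s^*\bar AA^{-1}b_{i^*M}$, where $A,\bar A\in\operatorname{co}\mathcal A_h(B)$. Consequently
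$$
\bigl\|h(z_q)-h(z_p)-(tA+s^*\bar A)A^{-1}b\bigr\|\le6L^2M+ct+L^2\eta s^* .
$$
Now apply $Q$. By (8) and (14), $\|Q(h(z_q)-h(z_p))\|\le2LR+1$. Using (15) with $\tilde A=(tA+s^*\bar A)/(t+s^*)$, we find
$$
c(t+s^*)\le2LR+1+6L^2M+ct+L^2\eta s^* .
$$
If $L^2\eta\le c/2$, then $s_{i^*}\le s^*\le j(R)$, as claimed.

*Step 3: Bad cells are rare.* Put $\varepsilon_3=\varepsilon_1/(24L^3M)$, and define
$$
R_{\nu+1}=\max\bigl(9R_\nu,\ 2^{j(R_\nu)}/\varepsilon_3\bigr),\qquad 0\le\nu\le2K .
$$
An interval $[r,2r]$ meets at most two of the $2K+1$ intervals $[R_\nu/2,2R_{\nu+1}]$. By Prop. A.2 and Step 1 with $x=z_p$, for each $p$ there is therefore an index $\nu\le2K$ such that
$$
R_\nu\le\|\Pi(z_i-z_p)\|\le R_{\nu+1}\quad\Longrightarrow\quad\text{cell }i\text{ is good}. \tag{17}
$$

Let $p$ be the first bad cell, with associated index $\nu$. Let $q$ be the first later cell with $\|\Pi(z_q-z_p)\|>R_{\nu+1}$, and set $q=I+1$ if there is none. Let $p=p_1<\dots<p_r$ be the bad cells in $[p,q)$.

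By (17), each of them satisfies $\|\Pi(z_{p_i}-z_p)\|<R_\nu$. Step 2, applied to consecutive pairs, shows that $s_i\le j(R_\nu)$ throughout $[p_1,p_r)$. Lemma A.1 (iv) then gives
$$
r\le2^{j(R_\nu)}\le\varepsilon_3R_{\nu+1}.
$$
If $q\le I$, then $r$ is at most $\varepsilon_3$ times the length of the path from $z_p$ to $z_q$.

Repeat this construction from the first bad cell with index at least $q$, and continue to the end of the block. The resulting pieces of the path do not overlap, and only the last can have $q=I+1$. Since the whole path has length at most $4L2^m$, the number of bad cells is at most
$$
4L\varepsilon_32^m+2^{j(R_{2K})}.
$$

*Conclusion.* The good cells contribute at most $\varepsilon_12^m$ to the defect. By (11), Lemma A.1 (i) and (16), the links contribute at most $3L^2(\ell+2)I\le\varepsilon_12^m$. The bad cells contribute at most $\varepsilon_12^m+6L^2M\,2^{j(R_{2K})}$. The last term does not depend on $m$. For all sufficiently large $m$, the defect is therefore at most $4\varepsilon_12^m=c\,2^m\le\varepsilon2^m$. ∎

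### A.4 Proof of Thm. 2.2

*(i)* We may assume $f(\theta_0)\ne0$. Take $m$ and $\eta$ from Prop. A.3 with $k=0$ and tolerance $\varepsilon/2$, and let $N=2^m-1$. Rescale at $\theta_0$ as in (13), with $\sigma=a\|f(\theta_0)\|$.

Under (A3), (12) holds at every step. Hence there is $\bar a>0$, independent of $\theta_0$, such that for $a\le\bar a$ we obtain an $\eta$-block and $t_N\le1$. Since $a2^m\le2t_N$,
$$
\|f(\theta_N)-(1-t_N)f(\theta_0)\|\le\sigma\varepsilon2^{m-1}\le\varepsilon t_N\|f(\theta_0)\|,
$$
which gives (i).

*(ii)* Apply Prop. A.2 with $x=\theta^*$, $H=\{0\}$ and $\eta=0$. For each tolerance, the exceptional numbers are bounded away from zero. Hence, uniformly over $A\in\mathcal A(\theta)$,
$$
\theta-A^{-1}f(\theta)-\theta^*=-A^{-1}\bigl[f(\theta)-f(\theta^*)-A(\theta-\theta^*)\bigr]=o(\|\theta-\theta^*\|). \tag{18}
$$
By (8), $L^{-1}\|\theta-\theta^*\|\le\|f(\theta)\|\le L\|\theta-\theta^*\|$. So there is $\mu>0$ such that a full step at least halves the residual whenever $\|f(\theta)\|\le\mu$.

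The best residual $\min_{i\le n}\|f(\theta_i)\|$ tends to zero. This is immediate if the test in (6) succeeds infinitely often. Otherwise it follows from Thm. 2.1, whose proof is unaffected by changing finitely many steps.

At the first $n$ for which the best residual is at most $\mu$, it is attained by $\theta_n$. The full step is then accepted, and by induction so is every later one. Superlinear convergence follows from (18). ∎
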